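\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Monge solutions and uniqueness in multi-marginal optimal transport: a short proof without $c$-conjugation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pass and Vargas-Jim\'enez proved that the multi-marginal optimal transport problem has a unique solution, induced by a map, when the cost is twisted on splitting sets with respect to a collection of variables whose marginals are absolutely continuous. We give a short proof of their theorem, in full generality, that quotes no result from optimal transport. The successive $c$-conjugation of the potentials is replaced by one explicit envelope, applied to each potential separately. It extends the potentials from the supports to the whole manifolds and makes them locally Lipschitz, while preserving the dual constraint. Semi-concave potentials are never needed, and the proof also covers all $C^1$ costs.
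\end{abstract}

\section{INTRODUCTION}

Let $\mu_1,\ldots,\mu_m$ be Borel probability measures with compact supports on smooth manifolds $X_1,\ldots,X_m$, and let $c$ be a continuous real function on $X:=\prod_{i=1}^m X_i$. Write $\pi_i:X\to X_i$ for the projections, and $\Pi(\mu_1,\ldots,\mu_m)$ for the set of Borel probability measures $\gamma$ on $X$ with $(\pi_i)_\sharp\gamma=\mu_i$ for all $i$. The multi-marginal Kantorovich problem is
\begin{equation}\label{KP}
\min_{\gamma\in\Pi(\mu_1,\ldots,\mu_m)}\int_X c\,d\gamma. \tag{KP}
\end{equation}
The corresponding Monge problem is to minimize
\begin{equation}\label{MP}
\int_{X_1}c(x_1,T_2(x_1),\ldots,T_m(x_1))\,d\mu_1 \tag{MP}
\end{equation}
among Borel maps $T=(T_2,\ldots,T_m)$ with $(T_i)_\sharp\mu_1=\mu_i$. Thus \eqref{MP} is \eqref{KP} restricted to measures of the form $(Id,T)_\sharp\mu_1$. Applications are surveyed in \cite{Survey}.

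For two marginals, absolute continuity of $\mu_1$ and injectivity of $x_2\mapsto D_{x_1}c(x_1,x_2)$ are the classical hypotheses under which \eqref{KP} has exactly one solution, given by a map \cite{Brenier,GM,Levin}. Kim and Pass \cite{KimPass} carried this over to $m\geq3$ by asking for injectivity only along $c$-splitting sets. Certain costs which fail their condition still have unique Monge solutions if further marginals are absolutely continuous \cite{PVgraph}. Pass and Vargas-Jim\'enez explained this by a general theorem \cite[Theorem 3.1]{PV}, in which injectivity is required only where the corresponding splitting functions are differentiable. Our aim is to simplify the proof of that theorem.

The proof in \cite{PV}, modelled on \cite{KimPass}, is the only one we know. It takes splitting functions from Kellerer's duality theory \cite{Kellerer}, quotes \cite{GS,Pass2011} to make them simultaneously $c$-conjugate, and deduces that they are semi-concave. It then applies a reformulation of the twist condition \cite[Lemma 2.3]{PV} to obtain a graph, and proves uniqueness by averaging two solutions. Most of the work lies in the quoted steps, of which \cite{CAB} gives a detailed recent account. They must produce functions that are finite and satisfy the dual constraint on \emph{all} of $X$, since the twist condition applies only to such functions.

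Our observation is that conjugacy is more than the theorem needs. Suppose for a moment that $c(y)-c(x)\leq L\sum_i|x_i-y_i|$. Then the constraint $\sum_i v_i(x_i)\leq c(x)$ survives when every $v_i$ is replaced by its least $L$-Lipschitz majorant
\[
\hat v_i(x_i)=\sup_{y_i}\big\{v_i(y_i)-L|x_i-y_i|\big\}.
\]
This formula does not involve the other potentials, so there is nothing to iterate. It also needs the $v_i$ only on the supports of the marginals, and a nonlinear penalty adapts it to any locally Lipschitz cost. This one step (Lemma \ref{envelope}) replaces conjugation and the semi-concavity of infima, and it takes care of the non-compactness of the $X_i$. What remains of duality is the compact case, which we prove in a few lines. Finally, we apply the twist condition directly to one set that carries every solution, so neither its reformulation nor the averaging argument is needed. We also check that the map is measurable, a point left implicit in \cite{PV}.

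Several ingredients are borrowed. The envelope is McShane's extension formula \cite{McShane}; our contribution is its use in place of conjugation. The Hahn--Banach argument in Lemma \ref{potentials} is classical (see \cite{Edwards} and \cite[Appendix]{Zaev}), as is the use of the Arzel\`a--Ascoli theorem to obtain dual maximizers (see \cite{CAB}). We keep from \cite{GM,KimPass,PV} the first order identity $D_{x_1}c=Du_1$, through which the twist condition enters. Deducing uniqueness from a common graph is familiar for two marginals \cite[Chapter 5]{Villani}.

Section 2 contains the definitions and two lemmas, and Section 3 the proof of the theorem. Section 4 gives three brief illustrations, on which the proof does not depend.

\section{Preliminaries}

Manifolds are, as usual, Hausdorff and second countable. The cost $c$ is \emph{semi-concave} if near each point, in local coordinates, $c(x)-\lambda|x|^2$ is concave for some constant $\lambda$, which may depend on the neighbourhood. Concave functions on open sets are locally Lipschitz and have supergradients. Hence a semi-concave cost has the following two properties, which we assume from now on.
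\begin{itemize}
\item[(H1)] $c$ is locally Lipschitz.
\item[(H2)] For each $x\in X$ there is a vector $q$ such that, in coordinates around $x_1$,
\[
c(x_1+h,x_2,\ldots,x_m)\leq c(x)+q\cdot h+o(|h|).
\]
\end{itemize}
For an $m$-tuple $u=(u_1,\ldots,u_m)$ of functions we write
\[
\oplus u(x):=\sum_{i=1}^m u_i(x_i),\qquad J(u):=\sum_{i=1}^m\int u_i\,d\mu_i.
\]
The first definition below comes from \cite{KimPass}. The second is \cite[Definition 2.4]{PV}, with the injectivity written out.

\begin{definition}
Borel functions $u_i:X_i\to\R$ are $c$-splitting functions for $S\subseteq X$ if $\oplus u\leq c$ on $X$ and $\oplus u=c$ on $S$. A set which admits such functions is a $c$-splitting set.
\end{definition}

\begin{definition}\label{twist}
Let $2\leq k_1<\cdots<k_r\leq m$, with $r\geq0$. The cost $c$ is twisted on $c$-splitting sets with respect to $x_1,x_{k_1},\ldots,x_{k_r}$ if, for every $c$-splitting set $S$ and all $c$-splitting functions $u_1,\ldots,u_m$ for $S$, two points $x,y\in S$ are equal whenever
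\begin{itemize}
\item[(i)] $x_1=y_1$;
\item[(ii)] $u_{k_j}$ is differentiable at $x_{k_j}$ and at $y_{k_j}$, for $j=1,\ldots,r$;
\item[(iii)] $D_{x_1}c(x)$ and $D_{x_1}c(y)$ exist and are equal.
\end{itemize}
\end{definition}

\subsection{The envelope and the splitting functions}

Set $K_i:=\spt(\mu_i)$ and $K:=\prod_i K_i$. To have a distance, we use Whitney's theorem \cite[Theorem 6.15]{Lee} to regard each $X_i$ as a properly embedded submanifold of a Euclidean space. We give $X$ the distance $\max_i|x_i-y_i|$. By (H1), the Lipschitz constant $L(t)$ of $c$ on the compact set $\{x\in X:\dist(x,K)\leq t\}$ is finite, and it is nondecreasing in $t$. So
\[
\omega(t):=\int_0^{2t}L(s)\,ds
\]
is Lipschitz on bounded intervals, with $\omega(0)=0$ and $\omega(t)\geq tL(t)\geq0$. Taking $t=\max_i|x_i-y_i|$, we get
\begin{equation}\label{modulus}
c(y)-c(x)\leq\omega(t)\leq\sum_{i=1}^m\omega(|x_i-y_i|)\qquad\text{for all }y\in K,\ x\in X.
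\end{equation}

\begin{lemma}\label{envelope}
Let $v_i\in C(K_i)$ satisfy $\oplus v\leq c$ on $K$, and define
\[
\hat v_i(x_i):=\max_{y_i\in K_i}\big\{v_i(y_i)-\omega(|x_i-y_i|)\big\},\qquad x_i\in X_i.
\]
Then $\hat v_i\geq v_i$ on $K_i$, and $\oplus\hat v\leq c$ on all of $X$. On each compact subset of $X_i$, the function $\hat v_i$ is Lipschitz with a constant independent of $v$.
\end{lemma}

\begin{proof}
The choice $y_i=x_i$ gives the first claim. Given $x\in X$, pick a maximizer $y_i$ for each $i$. Then, by \eqref{modulus},
\[
\oplus\hat v(x)\leq c(y)-\sum_{i=1}^m\omega(|x_i-y_i|)\leq c(x).
\]
On a compact set, the functions $\omega(|\cdot-y_i|)$, $y_i\in K_i$, have a common Lipschitz constant, which the maximum inherits.
\end{proof}

\begin{lemma}\label{potentials}
There are a measure $\gamma_0\in\Pi(\mu_1,\ldots,\mu_m)$ and locally Lipschitz functions $u_i:X_i\to\R$ such that $\oplus u\leq c$ on $X$ and $J(u)=\int c\,d\gamma_0$.
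\end{lemma}

\begin{proof}
For $f\in C(K)$ put
\[
p(f):=\sup\big\{J(v):v_i\in C(K_i),\ \oplus v\leq f\text{ on }K\big\}.
\]
Then $\min f\leq p(f)\leq\max f$, and $p$ is superadditive and positively homogeneous. In particular $tp(c)\geq p(tc)$ for all $t\in\R$, so the Hahn--Banach theorem gives a linear functional $\ell\geq p$ on $C(K)$ with $\ell(c)=p(c)$. As $\ell(f)\geq\min f$, this functional is positive, and by the Riesz representation theorem it is integration against a measure $\gamma_0$ on $K$. For $g\in C(K_i)$ we have $\ell(\pm g\circ\pi_i)\geq p(\pm g\circ\pi_i)\geq\pm\int g\,d\mu_i$. Hence $\gamma_0\in\Pi(\mu_1,\ldots,\mu_m)$ and $\int c\,d\gamma_0=p(c)$.

Now take a maximizing sequence $v^n$ for $p(c)$. By Lemma \ref{envelope}, $J(\hat v^n)\to p(c)$ as well. After adding constants with sum zero, we may assume that $\int\hat v^n_i\,d\mu_i=J(\hat v^n)/m$ for each $i$. These means are bounded, so on each compact set the equi-Lipschitz functions $\hat v_i^n$ are uniformly bounded. By the Arzel\`a--Ascoli theorem, a subsequence of $\hat v^n$ converges uniformly on compact sets. Its limit $u$ is locally Lipschitz, with $\oplus u\leq c$ on $X$ and $J(u)=p(c)$.
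\end{proof}

\section{Existence and Uniqueness of Monge Solutions}

The two lemmas lead directly to the theorem of Pass and Vargas-Jim\'enez.

\begin{theorem}[{\cite[Theorem 3.1]{PV}}]\label{main}
Let $c$ be semi-concave or, more generally, satisfy (H1) and (H2). Suppose that $c$ is twisted on $c$-splitting sets with respect to $x_1,x_{k_1},\ldots,x_{k_r}$, and that $\mu_1,\mu_{k_1},\ldots,\mu_{k_r}$ are absolutely continuous in local coordinates. Then \eqref{KP} has exactly one solution, and it equals $(Id,T)_\sharp\mu_1$ for a Borel map $T:X_1\to\prod_{i=2}^m X_i$.
\end{theorem}

\begin{proof}
Take $\gamma_0$ and $u$ from Lemma \ref{potentials}. Every $\gamma\in\Pi(\mu_1,\ldots,\mu_m)$ satisfies
\[
\int c\,d\gamma-\int c\,d\gamma_0=\int(c-\oplus u)\,d\gamma\geq0.
\]
So $\gamma_0$ is a solution, and every solution is concentrated on $\{\oplus u=c\}$. Let $I:=\{1,k_1,\ldots,k_r\}$. Locally Lipschitz functions are differentiable almost everywhere (Rademacher's theorem), so for $k\in I$ there is a Borel set $E_k$ with $\mu_k(E_k)=1$ at each point of which $u_k$ is differentiable. Every solution therefore gives full mass to the Borel set
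\[
S:=\{x\in X:\ \oplus u(x)=c(x),\ x_k\in E_k\text{ for all }k\in I\},
\]
for which the $u_i$ are $c$-splitting functions.

Let $x\in S$, and let $q$ be as in (H2). Since $\oplus u\leq c$ with equality at $x$,
\[
u_1(x_1+h)-u_1(x_1)\leq c(x_1+h,x_2,\ldots,x_m)-c(x)\leq q\cdot h+o(|h|).
\]
The left side is $Du_1(x_1)\cdot h+o(|h|)$. This forces $q=Du_1(x_1)$, and then $D_{x_1}c(x)$ exists and equals $Du_1(x_1)$. Two points of $S$ with the same first coordinate thus satisfy (i)--(iii) of Definition \ref{twist}, and so coincide. That is, $\pi_1$ is injective on $S$.

By inner regularity there are compact sets $C_n\subseteq S$ with $\gamma_0(\bigcup_n C_n)=1$. The set $A:=\bigcup_n\pi_1(C_n)$ is Borel, and $\mu_1(A)=1$. For $x_1\in A$ let $(x_1,T(x_1))$ be the point of $S$ over $x_1$, and let $T$ be constant off $A$. A continuous injection of a compact set has a continuous inverse, so $T$ is continuous on each $\pi_1(C_n)$, and hence Borel. Every solution is concentrated on $S\cap\pi_1^{-1}(A)$, which lies in the graph of $T$, and therefore equals $(Id,T)_\sharp\mu_1$.
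\end{proof}

\begin{remark}
Since \eqref{MP} is a restriction of \eqref{KP}, the map $T$ is the unique solution of \eqref{MP}, up to $\mu_1$-null sets. The case $r=0$ is the theorem of Kim and Pass \cite{KimPass}. Note also that every $C^1$ cost satisfies (H1) and (H2).
\end{remark}

\section{Examples}

The $c$-conjugate of the other potentials is the function $x_i\mapsto\inf\{c(x)-\sum_{j\neq i}v_j(x_j)\}$, where the infimum runs over the $x_j$ with $j\neq i$. The first two examples show why this operation needs care that the envelope does not, whether the $x_j$ range over the supports or over the manifolds.

\begin{example}
Let $c(x_1,x_2)=|x_1-x_2|^2$ on $\R^2$, and let both marginals be Lebesgue measure on $[0,1]$. The potentials $v_1=v_2=0$ are optimal on the supports. Extending both by conjugation over the supports gives the functions $\dist(x_i,[0,1])^2$. Their sum exceeds $c$ at $(t,t)$ for every $t>1$, so they are not $c$-splitting functions. The envelopes $-\omega(\dist(x_i,[0,1]))$ are.
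\end{example}

\begin{example}
The smooth cost $c(x_1,x_2)=e^{-x_1^2x_2^2}$ on $\R^2$ has no global semi-concavity constant. With infima over $\R$, the functions $u_1=\mathbf{1}_{\{0\}}$ and $u_2=0$ are conjugate to each other, yet $u_1$ is discontinuous. So conjugation over the manifolds yields semi-concave functions only under some uniformity at infinity. Lemma \ref{envelope} requires none.
\end{example}

The last example applies Theorem \ref{main} to a cost that is not semi-concave.

\begin{example}
Let $X_i=\R^n$, $g(z)=|z|^a$ with $1<a<2$, and $c(x)=\sum_{i=1}^{m-1}g(x_i-x_{i+1})$. This cost is $C^1$, and the argument of \cite[Proposition 4.4]{PV} shows that it is twisted on $c$-splitting sets with respect to $x_1,\ldots,x_{m-1}$. Indeed, let $x,y$ be as in Definition \ref{twist}. Since $Dg$ is injective, (i) and (iii) give $x_2=y_2$. Suppose that $x_j=y_j$ for all $j\leq k$, where $2\leq k<m$. The function $c-\oplus u$ is minimal at $x$ and at $y$, so $D_{x_k}c(x)=Du_k(x_k)=D_{x_k}c(y)$, which gives $x_{k+1}=y_{k+1}$. Hence \eqref{KP} has a unique solution, of Monge type, when $\mu_1,\ldots,\mu_{m-1}$ are absolutely continuous. It is the one obtained by composing the two-marginal optimal maps of \cite{GM}.
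\end{example}

\end{document}
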